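# Generic Rank of History Stacks in Observer-Based Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which linear structures imposed on a quadratic cost allow the history stack of an inverse reinforcement learning (IRL) observer to be full rank. The state and control penalties are confined to known subspaces spanned by admissible penalties, the plant has fewer inputs than states, and the data are noise-free. For almost every plant, cost, and optimal trajectory, an exact formula is obtained for the dimension of the set of equivalent costs, along with the smallest size of a full rank stack when one exists. Generic identifiability is shown to be equivalent to a count of all unknown weights together with one count for each subspace of the state space. For sparsity patterns, only principal blocks of the state penalty need to be counted. The counts are necessary for every controllable plant with independent inputs.

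## I. Introduction

Inverse reinforcement learning (IRL), or inverse optimal control [1], [2], seeks the cost that an agent minimizes. For linear systems with quadratic costs, Self, Coleman, Bai, and Kamalapurkar [3] estimate the cost online using a history stack observer (HSO), which stores the Bellman and optimal control equations at finitely many time instances. Their guarantees require a full rank stack. The theory in [3] is written for general symmetric penalties, whereas the simulations use diagonal ones. The difference matters, because a full rank stack requires the cost to be unique up to scale [4], and the HSO can diverge in experiments when it is not [5]. The designer therefore needs to know which prior structures make a full rank stack possible, and how many samples must be stored.

Nonuniqueness of unstructured costs is classical [1], [6], and is characterized for discrete-time problems in [7]. The observer in [4] accommodates it by converging to an equivalent cost. In [8] and [9], the equivalent costs are described by the kernel of a matrix built from a given plant and gain, and the dimension of the kernel is bounded below by the number of weights minus the number of gain entries. Injectivity for finite horizons is studied in [10] and [11]. The infinite-horizon results provide tests for a given instance and a necessary parameter count. They do not say which structures pass the tests, and no such characterization appears to be available.

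This paper gives the characterization for generic plants with $n$ states and $m<n$ inputs. For sparsity patterns it reads as follows. The cost is identifiable up to scale from one generic optimal trajectory if and only if

1. at most $mn$ weights are unknown after the scale is fixed, and
2. every principal block of the state penalty on $v>(n+m)/2$ states has at most $\binom{v+1}{2}-\binom{2v-n-m+1}{2}$ unknown entries on and above its diagonal.

For general linear structures, the blocks are replaced by subspaces. The criterion has the form of Laman's count for planar rigidity [12]; related questions for symmetric matrix completion are studied in [13].

The main difficulty is sufficiency. The proof degenerates the constraints on the cost to a staircase pattern using generic initial spaces [14], solves the staircase case, and lifts any obstruction back to the original structure. The lifting step is a statement of the kind studied by Fløystad and Stillman [15], [16], and is proved directly. The staircase case borrows a construction from rank-metric codes [17] and the double count that underlies geometric rank [18].

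In summary, where [8] and [9] give a lower bound on the ambiguity, this paper gives its exact generic value for a single agent. The result exposes obstructions that no count of the total number of weights detects, lists the dimensions in which they occur, and determines the minimal stack size.

## II. Problem formulation

The observed agent has the known dynamics
$$\dot x=Ax+Bu,\qquad y'=Cx,$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $1\le m<n$, and $(A,C)$ is observable. It minimizes $\int_0^\infty (x^\top Qx+u^\top Ru)\,dt$. Let $\mathbb S^n$ denote the real symmetric $n\times n$ matrices, with the trace inner product. The learner knows subspaces $\mathcal Q\subseteq\mathbb S^n$ and $\mathcal R\subseteq\mathbb S^m$ that contain $Q$ and $R$. A *sparsity pattern* is a subspace defined by setting some entries to zero. A known $R$ corresponds to $\dim\mathcal R=1$.

**Assumption 1.** The space $\mathcal Q$ is nonzero and spanned by its positive semidefinite elements, and $\mathcal R$ contains a positive definite matrix.

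An *instance* is a tuple $(A,B,Q,R)$ with $0\preceq Q\in\mathcal Q$, $0\prec R\in\mathcal R$, $\operatorname{rank}B=m$, $(A,B)$ controllable, and $(A,Q)$ observable. The last three conditions exclude only a Lebesgue null subset of $\mathbb R^{n\times n}\times\mathbb R^{n\times m}\times\mathcal Q\times\mathcal R$. For each instance, the algebraic Riccati equation (ARE)
$$A^\top S+SA-K^\top RK+Q=0,\qquad K=R^{-1}B^\top S,\tag{1}$$
has a stabilizing solution $S\succ0$, and the optimal policy is $u=-Kx$. The objective is to compute the rank of the history stack, for almost every instance, from $\mathcal Q$ and $\mathcal R$ alone.

*Remark 1.* By observability, noise-free input-output data determine the state. The stack is therefore evaluated at the true states. It is the matrix $\Sigma$ that the stack $\hat\Sigma$ of [3] approximates.

Throughout, $k:=n-m$ and $a_+:=\max\{a,0\}$. Let $\tau(j):=j(j+1)/2$ for $j\ge0$ and $\tau(j):=0$ for $j<0$. A property is *generic* if it holds outside a proper algebraic subset.

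## III. The history stack

For weights $\hat W=(\hat S,\hat Q,\hat R)\in\mathbb S^n\times\mathcal Q\times\mathcal R$, the inverse Bellman error and the control residual error of [3] are
$$\delta=2x^\top\hat S(Ax+Bu)+x^\top\hat Qx+u^\top\hat Ru,\qquad \Delta_u=2B^\top\hat Sx+2\hat Ru.$$
Given $N$ samples $(x_i,u_i)$ with $u_i=-Kx_i$, let $\mathcal W_N$ be the space of weights for which both errors vanish at every sample. It contains $W^*=(S,Q,R)$. Fixing the scale through $\hat R_{11}$ turns these equations into a linear system whose matrix is the history stack $\Sigma$. Since $R_{11}\ne0$,
$$\dim\ker\Sigma=\dim\mathcal W_N-1.$$

**Definition 1** ([3]). The stack is *full rank* if $\ker\Sigma=\{0\}$. A trajectory is *finitely informative* (FI) if finitely many of its samples give a full rank stack.

Define
$$\mathcal C:=\{\hat W: B^\top\hat S=\hat RK\},\qquad \mathcal S:=\{\hat W\in\mathcal C: A^\top\hat S+\hat SA-K^\top\hat RK+\hat Q=0\}.$$
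When $u=-Kx$, the control residual is $2(B^\top\hat S-\hat RK)x$, and
$$\delta=x^\top(A^\top\hat S+\hat SA-K^\top\hat RK+\hat Q)x\quad\text{for }\hat W\in\mathcal C.\tag{2}$$
Hence $\mathcal S\subseteq\mathcal W_N$. If $Q$ is interior to the semidefinite cone of $\mathcal Q$, all elements of $\mathcal S$ near $W^*$ are admissible costs with optimal gain $K$. Thus $\dim\mathcal S-1$ is the dimension of the set of equivalent costs modulo scale, and it limits every IRL method.

Let the rows of $U\in\mathbb R^{k\times n}$ span the left kernel of $B$, and let $V:=UA$. The elements of $\mathcal S$ with $\hat R=0$ are $(U^\top XU,-\Phi(X),0)$, where
$$\Phi(X):=U^\top XV+V^\top XU$$
and $X$ ranges over $\Phi^{-1}(\mathcal Q)\subseteq\mathbb S^k$.

**Definition 2.** For a subspace $E\subseteq\mathbb R^n$, let $\mathbb S(E)$ be the symmetric matrices with range in $E$. Let $\beta(v):=\tau(v)-\tau(2v-n-m)$. The *block excess* of $\mathcal Q$ is
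$$\nu(\mathcal Q):=\max_E\big[\dim(\mathcal Q\cap\mathbb S(E))-\beta(\dim E)\big].\tag{3}$$

The choice $E=\{0\}$ shows that $\nu(\mathcal Q)\ge0$.

## IV. A known control penalty

This section shows that $\dim\Phi^{-1}(\mathcal Q)=\nu(\mathcal Q)$ for generic $(U,V)$. Regard $\mathcal M:=\mathcal Q^\perp$ as a space of quadratic forms, and let $\mathcal M|_E$ be the space of their restrictions to $E$. Since $\dim\mathcal M|_E=\tau(\dim E)-\dim(\mathcal Q\cap\mathbb S(E))$,
$$\nu(\mathcal Q)=\max_E\big[\tau(k-2\operatorname{codim}E)-\dim\mathcal M|_E\big].\tag{4}$$
Lemmas 1–4 are over $\mathbb C$, with the bilinear trace pairing.

### A. Staircase constraints

**Definition 3.** A *staircase* $\mu$ is a possibly empty sequence of integers $n\ge\mu_1>\dots>\mu_p>0$, extended by zeros. Its *cells* are the pairs $(i,j)$ with $i\le j<i+\mu_i$. The space $\mathcal M_\mu$ consists of the symmetric matrices supported on the cells and their mirror images. Write $\mu_{>s}:=\sum_{i>s}\mu_i$. For $\nu\ge0$, the staircase has *property* $P(k,\nu)$ if
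$$\mu_{>s}+\nu\ge\tau(k-2s)\quad\text{for all }s\ge0.$$

**Lemma 1.** Provided $\mu$ has $P(k,\nu)$, for every $r\ge0$ the matrices of rank at most $r$ have codimension at least $\tau(k-r)-\nu$ in $\mathcal M_\mu$.

*Proof.* Let $a_c(\mu)$ be the number of cells on the antidiagonal $i+j=c$. Two operations on staircases are needed.

*Removing the diagonal.* Let $\mu^\circ_i:=(\mu_i-1)_+$. Then $a_{c-1}(\mu^\circ)$ counts the off-diagonal cells of $\mu$ on antidiagonal $c$. The staircase $\mu^\circ$ has $P(k-1,\nu)$. To see this, fix $s$ with $k-2s\ge2$ and put $q=(p-s)_+$. If $q\le k-2s$, then $\mu^\circ_{>s}+\nu\ge\tau(k-2s)-q\ge\tau(k-1-2s)$. Otherwise, strict decrease gives $\mu^\circ_{>s}\ge\tau(q-1)\ge\tau(k-2s)$.

*Shortening every antidiagonal.* Row $i\le p$ occupies the antidiagonals from $2i$ to $h_i:=\mu_i+2i-1$. Choose $b\le p$ with $h_b$ maximal, and set
$$\mu':=(\mu_1-2,\dots,\mu_{b-1}-2,\mu_{b+1},\dots,\mu_p).$$
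If $\mu$ is empty, set $\mu':=\mu$. After a possible final zero is dropped, $\mu'$ is a staircase, because $\mu_{b-1}-2\ge\mu_b-1$ when $b>1$, and $\mu_{b+1}\le\mu_b-2$ when $b<p$. Its rows end on the antidiagonals $h_i-2$, $i\neq b$. Since $a_c(\mu)=\#\{i\le p:h_i\ge c\}-\#\{i\le p:2i>c\}$ and $h_b$ is maximal,
$$a_{c-2}(\mu')=(a_c(\mu)-1)_+.$$

The staircase $\mu'$ has $P(k-2,\nu)$. To see this, fix $s$ with $z:=k-2-2s\ge1$. If $s\ge b-1$, then $\mu'_{>s}=\mu_{>s+1}$ and the required inequality holds. Otherwise, put $q:=b-1-s\ge1$, so that $\mu'_{>s}=\mu_{>s}-\mu_b-2q$. The inequality then holds if $\mu_b+2q\le2z+3=\tau(z+2)-\tau(z)$.

In the remaining case, $\mu_b-2\ge2(z+1-q)$. From $\mu_{b-l}\ge\mu_b+l$,
$$\mu'_{>s}+\nu\ge\mu_{>b}+\nu+L\ge\tau(z-2q)+L,\qquad L:=q(\mu_b-2)+\tau(q).$$
It suffices to check that $L\ge\tau(z)-\tau(z-2q)$.

- If $2q\le z$, the right side equals $q(2z+1-2q)$, which is at most $q(\mu_b-2)$.
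- If $q\le z<2q$, then $\tau(z)-\tau(q)=(z-q)(z+q+1)/2\le2q(z-q)\le q(\mu_b-2)$.
- If $q>z$, then $\mu_b\ge1$ gives $L\ge\tau(q-1)\ge\tau(z)$.

*The rank bound.* Let $\ell_c$ count the free positions of $\mathcal M_\mu$ on antidiagonal $c$, in both triangles. That antidiagonal has $\lceil\ell_c/2\rceil$ cells, of which $\lfloor\ell_c/2\rfloor$ are off-diagonal. Apply the first operation once if $r$ is odd, and then apply the second $\lfloor r/2\rfloor$ times. The resulting staircase has $P(k-r,\nu)$ and has $\sum_cd_c$ cells, where $d_c:=\lceil(\ell_c-r)/2\rceil_+$. Taking $s=0$ gives
$$\textstyle\sum_cd_c\ge\tau(k-r)-\nu.$$

As in [17], fill the cells of each antidiagonal $c$ with the values, at distinct points, of an arbitrary polynomial of degree less than $d_c$. This defines a subspace of $\mathcal M_\mu$ of dimension $\sum_cd_c$. In a nonzero element, the last nonzero antidiagonal has at least $\ell_c-2(d_c-1)>r$ nonzero entries. The rows and columns through these entries form a nonsingular antitriangular submatrix, so the rank exceeds $r$. The cone of matrices of rank at most $r$ thus meets this subspace only at zero, and its codimension is at least $\sum_cd_c$. ∎

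**Lemma 2.** Provided $\mu$ has $P(k,\nu)$, then $\dim\Phi^{-1}(\mathcal M_\mu^\perp)\le\nu$ for generic $(U,V)$.

*Proof.* Consider the algebraic sets
$$\mathcal Z_1:=\{(X,U,V):\Phi(X)\perp\mathcal M_\mu\},\qquad \mathcal Z_2:=\{(X,U,\varphi):\varphi\in\mathcal M_\mu,\ XU\varphi=0\}.$$
For fixed $(X,U)$, the fiber of $\mathcal Z_2$ is the kernel of $\varphi\mapsto XU\varphi$, and the fiber of $\mathcal Z_1$ is the annihilator of its range. Hence $\dim\mathcal Z_1=\dim\mathcal Z_2+kn-\dim\mathcal M_\mu$.

The symmetric matrices $X$ of rank $\rho$ form a set of dimension $\sum_{i=0}^{\rho-1}(k-i)$. If $\varphi$ has rank $r$, then $XU\varphi=0$ imposes $\rho r$ independent linear conditions on $U$. By Lemma 1,
$$\dim\mathcal Z_1\le2kn+\max_{\rho,r}\Big[\sum_{i=0}^{\rho-1}(k-r-i)-\tau(k-r)+\nu\Big]\le2kn+\nu.$$
The fiber of $\mathcal Z_1$ over a generic $(U,V)$ therefore has dimension at most $\nu$. ∎

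### B. Reduction to a staircase

Let $\mathcal M$ be any space of quadratic forms on $\mathbb C^n$. Order the monomials $\xi_i\xi_j$, $i\le j$, by $j$ and then by $i$, and call the first monomial that occurs in a form its leading monomial. This is the reverse lexicographic order.

Galligo's theorem [14, Sec. 15.9] states that, in characteristic zero, the set of leading monomials of $\mathcal M$ is the same in all generic coordinate systems $\xi_1,\dots,\xi_n$, and is closed under replacing a variable by one of smaller index. It is thus the set of cells of a staircase $\mu$, called the staircase of $\mathcal M$. Let $\eta_j$ be the number of its cells in column $j$. Two consequences are used.

First, scaling $\xi_i$ by $\epsilon^{3^i}$ and letting $\epsilon\to0$ takes $\mathcal M$ to $\mathcal M_\mu$. Changes of coordinates can be absorbed in $(U,V)$, and kernel dimensions are upper semicontinuous. Hence
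$$\dim\Phi^{-1}(\mathcal M^\perp)\le\dim\Phi^{-1}(\mathcal M_\mu^\perp)\quad\text{for generic }(U,V).\tag{5}$$
Second, a nonzero form vanishes on $\{\xi_{j+1}=\dots=\xi_n=0\}$ exactly when its leading monomial lies beyond column $j$. Hence
$$\dim\mathcal M|_J=\eta_1+\dots+\eta_j\quad\text{for generic subspaces }J\text{ of dimension }j.\tag{6}$$

For a subspace $J$ with dual $J^*$, define
$$D(J):=\{d\in J^*: d\,\xi\in\mathcal M|_J\text{ for all }\xi\in J^*\}.$$

**Lemma 3.** For $1\le j<n$ and generic $J$ of dimension $j$, $\ \eta_j\ge\dim D(J)\ge\min\{\eta_{j+1},j\}$.

*Proof.* For generic $\xi\in J^*$, the space $\xi D(J)$ lies in the kernel of $\mathcal M|_J\to\mathcal M|_{\ker\xi}$. That kernel has dimension $\eta_j$ by (6), which gives the upper bound.

Let $\varphi\in\mathcal M$ vanish on $J$, and fix $z\in\mathbb C^n$ and $\xi\in J^*$. Since $J$ is generic, pulling $\mathcal M$ back to $J$ along $y\mapsto y+\epsilon\xi(y)z$ has constant rank for small $\epsilon$. So $\varphi$ extends to a differentiable family $\varphi_\epsilon\in\mathcal M$ with zero pullback. Differentiation at $\epsilon=0$ gives $\dot\varphi_0|_J+2\xi\,\varphi(z,\cdot)|_J=0$. Therefore
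$$\varphi(z,\cdot)|_J\in D(J).\tag{7}$$

Now take $z$ generic, put $J^+=J+\mathbb Cz$, and let $\zeta$ be a linear form on $J^+$ with kernel $J$. The elements of $\mathcal M|_{J^+}$ that vanish on $J$ are products $\zeta\ell$, with $\ell$ in a space of dimension $\eta_{j+1}$. By (7), $\ell|_J\in D(J)$. The map $\ell\mapsto\ell|_J$ is injective on this space unless $\zeta^2\in\mathcal M|_{J^+}$. In that case $(j+1,j+1)$ is a cell, so $\eta_{j+1}=j+1$ and the image has dimension $j$. ∎

**Lemma 4.** Provided $1\le s<j\le n-2$ and $\eta_j=\eta_{j+1}=\eta_{j+2}=s$, there is a subspace $E$ of codimension $s$ with $\dim\mathcal M|_E=\mu_{>s}$. It is invariant under every invertible linear map that preserves $\mathcal M$, and under complex conjugation if $\mathcal M$ is.

*Proof.* By Lemma 3, $\dim D(J)=s$ for generic $J$ of dimension $j$ or $j+1$. Let $F(J)\subset J$ be the common kernel of $D(J)$. It has codimension $s$ in $J$ and depends rationally on $J$.

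For a generic pair $J\subset J^+$ of these two dimensions, restriction maps $D(J^+)$ into $D(J)$. It is injective, because the equation of the generic hyperplane $J$ is not in $D(J^+)$. It is therefore bijective, and
$$F(J)=F(J^+)\cap J.\tag{8}$$

The assignment $F$ extends to the next dimension. Put $f=j-s\ge1$, and let $H_1,H_2,H$ be generic hyperplanes of a generic subspace $L$ of dimension $j+2$. By (8), $F(H_1)\cap F(H_2)=F(H_1\cap H_2)$ has dimension $f$. So $F(L):=F(H_1)+F(H_2)$ has dimension $f+2$.

Again by (8), for $i=1,2$ the space $F(H)\cap H_i=F(H_i)\cap H$ is a hyperplane of $F(H)$ contained in $F(L)$. These two hyperplanes meet in $F(H_1\cap H_2)\cap H$, which has dimension $f-1$, so they span $F(H)$. Thus $F(H)\subseteq F(L)\cap H$, with equality by dimension. In particular, $F(L)$ is the span of the generic $F(H)$, is independent of $H_1,H_2$, and depends rationally on $L$. So (8) holds one dimension higher. Iteration up to dimension $n$ yields $E:=F(\mathbb C^n)$, of codimension $s$, with $F(J)=E\cap J$ for generic $J$. The invariance statements follow because $D$ is defined intrinsically by $\mathcal M$.

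It remains to compute $\dim\mathcal M|_E$. Take $J$ generic of dimension $j$, so that $F:=E\cap J$ is a generic subspace of $E$ of dimension $f$. The forms on $J$ that vanish on $F$ make up the space $D(J)J^*$, of dimension $\tau(j)-\tau(f)$, and this space lies in $\mathcal M|_J$. Since $\eta_j=s$, the first $s$ rows of $\mu$ have exactly $\tau(j)-\tau(f)$ cells in the first $j$ columns, and all other rows end before column $j$. By (6), $\dim\mathcal M|_F=\mu_{>s}$.

If $d\in J^*$ satisfies $d|_F\,F^*\subseteq\mathcal M|_F$, then $dJ^*\subseteq\mathcal M|_J+D(J)J^*=\mathcal M|_J$, so $d|_F=0$. Hence $D(F)=\{0\}$. By Lemma 3, applied to $\mathcal M|_E$, the staircase of $\mathcal M|_E$ has no cell in column $f+1$, and so none beyond it. By (6), $\dim\mathcal M|_E=\dim\mathcal M|_F$. ∎

### C. Identifiability analysis

**Theorem 1.** For every subspace $\mathcal Q\subseteq\mathbb S^n$ and all $U,V\in\mathbb R^{k\times n}$,
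$$\dim\Phi^{-1}(\mathcal Q)\ge\nu(\mathcal Q),$$
with equality for generic $(U,V)$. If $\mathcal Q$ is a sparsity pattern, the maximum in (3) is attained at a coordinate subspace.

*Proof.* Let $E$ have codimension $s$. The matrices $X$ that annihilate $UE^\perp+VE^\perp$ form a space of dimension at least $\tau(k-2s)$, and they satisfy $\Phi(X)\in\mathbb S(E)$. Within $\mathbb S(E)$, membership in $\mathcal Q$ imposes $\dim\mathcal M|_E$ conditions. The lower bound follows from (4).

Let $\mu$ be the staircase of the complexification of $\mathcal M$, and let
$$\nu_0:=\max_{s\ge0}\,[\tau(k-2s)-\mu_{>s}]\ge0.$$
Then $\mu$ has $P(k,\nu_0)$. By (5) and Lemma 2, $\dim\Phi^{-1}(\mathcal Q)\le\nu_0$ for generic complex, and hence generic real, $(U,V)$. It suffices to find a real $E$ at which the bracket in (4) equals $\nu_0$.

If $\nu_0=0$, take $E=\{0\}$. Otherwise, let $s$ be the smallest maximizer, so that $z:=k-2s\ge1$. If $s=0$, take $E=\mathbb R^n$. If $s\ge1$, comparison with $s-1$ and $s+1$ gives
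$$\mu_s>\tau(z+2)-\tau(z)=2z+3,\qquad \mu_{s+1}\le\tau(z)-\tau(z-2)=2z-1.$$
With $j:=s+2z$, row $s$ reaches column $j+3$ and row $s+1$ ends before column $j$. Hence $\eta_j=\eta_{j+1}=\eta_{j+2}=s$, and Lemma 4 supplies $E$.

This subspace is invariant under conjugation, so it is the complexification of a real subspace. If $\mathcal Q$ is a sparsity pattern, $E$ is also invariant under all invertible diagonal matrices, so it is a coordinate subspace. ∎

## V. Inclusion of an unknown control penalty and finite memory

Define
$$w:=\dim\mathcal Q+\dim\mathcal R-1,\qquad \gamma:=\big(\dim\mathcal R-1-\tau(m-1)\big)_+,\qquad N_0:=\tau(k)+\dim\mathcal Q+\gamma.$$
Here $w$ is the number of unknown cost weights. The identity $\beta(n)=\tau(n)-\tau(k)=mn-\tau(m-1)$ is used below.

### A. Two transversality properties

**Lemma 5.** Provided $0\prec R\in\mathcal R$, there is a matrix $G$ with $G^\top RG=I$ such that the diagonal matrices in $G^\top\mathcal RG$ form a space of dimension $1+\gamma$.

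*Proof.* After a congruence, $R=I$, so the elements of $\mathcal R^\perp$ are traceless. For $G\in SO(m)$, let $L_G$ map $Y\in\mathcal R^\perp$ to the diagonal of $G^\top YG$. The diagonal matrices in $G^\top\mathcal RG$ form the orthogonal complement of the range of $L_G$. It thus suffices to show that the maximal rank $\rho$ of $L_G$ equals $\min\{\dim\mathcal R^\perp,m-1\}$.

Suppose $\rho<\dim\mathcal R^\perp$. Then, for some $G$ and some $i\ne j$, the map $Y\mapsto(L_GY,(G^\top YG)_{ij})$ has rank $\rho+1$. Multiplying $G$ by signed permutation matrices gives such a $G$ for each pair $i\ne j$. Since $SO(m)$ is connected and minors are analytic, one $G$ serves all pairs.

For each pair, choose $Y\in\ker L_G$ with $(G^\top YG)_{ij}\ne0$. The rank is constant near $G$, so $Y$ extends to a differentiable family of kernel elements along $G\exp(\epsilon(e_ie_j^\top-e_je_i^\top))$. Differentiation shows that $2(G^\top YG)_{ij}(e_j-e_i)$ lies in the range of $L_G$. Hence $\rho=m-1$. ∎

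**Lemma 6.** Let $\mathcal N\subseteq\mathbb S^n$ be a subspace and let $\mathcal I\subseteq\{1,\dots,m-1\}$. For generic $\kappa_1,\dots,\kappa_m\in\mathbb R^n$, the functionals $\varphi\mapsto\kappa_i^\top\varphi\kappa_{i+1}$, $i\in\mathcal I$, have rank $\min\{\dim\mathcal N,|\mathcal I|\}$ on $\mathcal N$.

*Proof.* Use induction on $|\mathcal I|$. Let $i=\max\mathcal I$, and let $\mathcal N_1$ be the common kernel of the other functionals. Only the case $\mathcal N_1\ne\{0\}$ needs attention, and the other functionals are then independent. Since $\kappa_{i+1}$ is free, it suffices to show that $\mathcal N_1\kappa_i\ne\{0\}$.

If $i-1\notin\mathcal I$, this holds because $\mathcal N_1$ does not depend on $\kappa_i$. Otherwise, $\mathcal N_1$ is a hyperplane in a space $\mathcal N_0$ that does not depend on $\kappa_i$ and contains two independent matrices $\varphi,\psi$. The vectors $\varphi\kappa$ and $\psi\kappa$ are independent for generic $\kappa$, since otherwise $\kappa^\top\varphi\kappa/\kappa^\top\psi\kappa$ would have zero gradient. Hence $\dim\mathcal N_0\kappa_i\ge2$, and $\mathcal N_1\kappa_i\ne\{0\}$. ∎

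### B. Rank analysis

**Theorem 2.** Provided Assumption 1 holds, almost every instance satisfies
$$\dim\mathcal S-1=\max\{\nu(\mathcal Q),\,w-mn\}.\tag{9}$$
For almost every instance and initial state, every $N\ge n$, and almost all sampling times $t_1,\dots,t_N$, the stack recorded along the optimal trajectory satisfies
$$\dim\ker\Sigma=\max\{\nu(\mathcal Q),\ w-mn,\ N_0-N\}.\tag{10}$$
For every instance and any $N$ samples with $u_i=-Kx_i$, the right sides of (9) and (10) are lower bounds, and $\ker\Sigma\ne\{0\}$ if $N<n$.

*Proof.* *Lower bounds.* The weights $W^*$, together with the elements that have $\hat R=0$, give $\dim\mathcal S\ge1+\nu(\mathcal Q)$ by Theorem 1. In the same way, $\dim\mathcal C\ge1+\tau(k)+\dim\mathcal Q$. Counting equations gives $\dim\mathcal C\ge\tau(n)+w+1-mn$ and $\dim\mathcal S\ge w+1-mn$. Therefore
$$\dim\mathcal S\ge1+\max\{\nu(\mathcal Q),w-mn\},\qquad\dim\mathcal C\ge1+N_0.\tag{11}$$
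The space $\mathcal W_N$ contains $\mathcal S$, and it contains a subspace of $\mathcal C$ defined by $N$ equations. This gives the lower bound in (10). If $N<n$, then $\mathcal W_N$ also contains $(zz^\top,0,0)$ for a nonzero $z$ orthogonal to all $x_i$.

*Reduction to one point.* The tuples that satisfy (1), with $S$ and $R$ invertible but not necessarily definite, are parameterized by $(S,\Omega,B,Q,R)$ through
$$A=S^{-1}\big(\tfrac12(SBR^{-1}B^\top S-Q)+\Omega\big),$$
where $\Omega$ is skew-symmetric, $Q\in\mathcal Q$, and $R\in\mathcal R$. This parameter space is a Zariski open subset of a vector space. It has the same dimension as the set of instances and covers every instance. Each of the following conditions is Zariski open on it:

- (a) $\dim\mathcal S$ and $\dim\mathcal C$ do not exceed the bounds in (11).
- (b) The sums $\lambda_i+\lambda_j$, $i\le j$, of the eigenvalues of $A-BK$ are distinct.

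A smooth map between spaces of equal dimension sends null sets to null sets. So both conditions hold for almost every instance once each holds at one parameter point.

For (b), let $A_c=-\operatorname{diag}(3,9,\dots,3^n)$, let all entries of $K$ equal one, and take $Q=0$ and $R\succ0$. The solution $S$ of $A_c^\top S+SA_c+K^\top RK=0$ is positive definite. Then $B=S^{-1}K^\top R$ and $A=A_c+BK$ satisfy (1) and (b).

*A point that satisfies (a).* By Lemma 5 and a change of input coordinates, assume that $I\in\mathcal R$ and that $\mathcal D:=\{d:\operatorname{diag}(d)\in\mathcal R\}$ has dimension $1+\gamma$. Choose $(U,V)$ generic, and then $K=[\kappa_1,\dots,\kappa_m]^\top$ generic. Fix $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_m)$ with distinct nonzero entries. For vectors $g=(g_1,\dots,g_m)$ in $\mathbb R^n$, define $B$ and $A$ by
$$KB=\Theta,\qquad UB=0,\qquad UA=V,\qquad A^\top\kappa_i=\theta_i(\kappa_i/2-g_i).$$

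If $B^\top\hat S=\hat RK$, then $\hat R\Theta$ is symmetric, so $\hat R=\operatorname{diag}(d)$ with $d\in\mathcal D$. The corresponding matrices $\hat S$ are exactly
$$S(d,X):=\sum_i\frac{d_i}{\theta_i}\kappa_i\kappa_i^\top+U^\top XU,\qquad X\in\mathbb S^k.$$
Hence $\dim\mathcal C=1+N_0$. With $a\odot b:=ab^\top+ba^\top$, the remaining equation of $\mathcal S$ reads
$$\hat Q=Q_g(d,X):=\sum_id_i\,\kappa_i\odot g_i-\Phi(X).$$
Thus $\mathcal S$ is isomorphic to $\mathcal S_g:=\{(d,X)\in\mathcal D\times\mathbb S^k:Q_g(d,X)\in\mathcal Q\}$.

Let $\mathbf 1$ be the vector of ones, and consider the vector space
$$\mathcal G:=\{(g,X):Q_g(\mathbf 1,X)\in\mathcal Q\}.$$
Every element of $\mathcal G$ with $X$ invertible gives a parameter point, with $R=I$, $S=S(\mathbf 1,X)$, and $Q=Q_g(\mathbf 1,X)$. Invertibility of $X$ and the required bound on $\dim\mathcal S_g$ are Zariski open conditions on $\mathcal G$, so they can be verified at different elements.

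For invertibility, fix a nonzero $Q_0\succeq0$ in $\mathcal Q$, and let the columns of $Y$ be a basis of $\ker K$. A symmetric matrix $Z$ has the form $\sum_i\kappa_i\odot g_i$ exactly when $Y^\top ZY=0$. So $Q_g(\mathbf 1,X)=Q_0$ can be solved for $g$ whenever
$$(UY)^\top X(VY)+(VY)^\top X(UY)+Y^\top Q_0Y=0.$$
Choose $K$ with $Y^\top Q_0Y\ne0$, and then $U,V$ such that $UY=I$, $VY$ is Hurwitz, and $(VY,Y^\top Q_0Y)$ is observable. For this choice, the solution $X$ is unique and positive definite. It is therefore unique and invertible for generic $(U,V,K)$.

For the dimension bound, choose $\mathcal I$ with $|\mathcal I|=\gamma$ such that the functionals $d_i-d_{i+1}$, $i\in\mathcal I$, are independent on $\mathcal D$. Starting from $g=0$, add $\kappa_{i+1}$ to $g_i$ and subtract $\kappa_i$ from $g_{i+1}$ for each $i\in\mathcal I$. Then
$$Q_g(d,X)=\sum_{i\in\mathcal I}(d_i-d_{i+1})\,\kappa_i\odot\kappa_{i+1}-\Phi(X),$$
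so $(g,0)\in\mathcal G$. By Theorem 1, $\mathcal Q+\operatorname{range}\Phi$ has codimension $p:=\beta(n)-\dim\mathcal Q+\nu(\mathcal Q)$. By Lemma 6, applied to its orthogonal complement, the matrices $\kappa_i\odot\kappa_{i+1}$, $i\in\mathcal I$, have rank $\min\{p,\gamma\}$ modulo this space. Consequently,
$$\dim\mathcal S_g=\nu(\mathcal Q)+1+\gamma-\min\{p,\gamma\}=1+\max\{\nu(\mathcal Q),\ \dim\mathcal Q+\gamma-\beta(n)\}.$$
The last entry equals $w-mn$ if $\gamma>0$, and is at most $\nu(\mathcal Q)$ if $\gamma=0$. This proves (a), and hence (9).

*One trajectory.* Assume (a) and (b), and let $x(0)$ have a nonzero component along every eigenvector of $A-BK$. The functions $e^{(\lambda_i+\lambda_j)t}$, $i\le j$, are linearly independent. So the vectors $x(t)$ span $\mathbb R^n$, and a symmetric $Z$ with $x(t)^\top Zx(t)\equiv0$ is zero.

If an analytic curve spans a space of dimension $r$, its values at almost any $N$ times span a space of dimension $\min\{N,r\}$. Applied to $x$ with $N\ge n$, this shows that the control residual equations define exactly $\mathcal C$. By (2), the inverse Bellman errors form an analytic curve of functionals on $\mathcal C$ with common kernel $\mathcal S$. Hence $\dim\mathcal W_N=\max\{\dim\mathcal S,\dim\mathcal C-N\}$, which is (10). ∎

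**Corollary 1.** Under Assumption 1, suppose that
$$w\le mn\qquad\text{and}\qquad\dim(\mathcal Q\cap\mathbb S(E))\le\beta(\dim E)\ \text{ for all subspaces }E.\tag{12}$$
Then, for almost every instance and initial state, the optimal trajectory is FI, and its smallest full rank stack has exactly $\max\{n,N_0\}$ samples. If (12) fails, no instance has a full rank stack. If $\mathcal Q$ is a sparsity pattern, only coordinate subspaces $E$ need to be checked.

*Remark 2.* The samples in Corollary 1 can be taken from any time interval, without added excitation. With this stack held fixed and a constant gain $K_4\succ0$, the HSO weight error obeys $\dot{\tilde W}=-K_4\tilde W$ and decays exponentially. The theorem gives no bound on the conditioning of $\Sigma$. A stack built from inexact state estimates can also have larger rank than $\Sigma$, so its rank does not certify identifiability.

## VI. Examples

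### A. Diagonal and banded penalties

For $v>(n+m)/2$, put $m'=n+m-v\ge m$. Then
$$\beta(v)=v+(v-1)+\dots+(v-m'+1).$$
The banded pattern with free entries $|i-j|<m$ has at most $v+\dots+(v-m+1)$ unknowns in any block on $v$ states. It therefore has block excess zero, and so does the diagonal pattern.

For diagonal $Q$ and any $\mathcal R$, $w\le n+\tau(m)-1\le mn$. A diagonal state penalty is thus generically identifiable up to scale even when $R$ is completely unknown.

If both penalties are diagonal, the minimal stack has $n+\tau(n-m)$ samples. For the dimensions $(n,m)=(2,1)$ and $(4,2)$ simulated in [3], this gives three and seven samples. In the second case, five samples provide 15 equations in 15 unknown value and cost weights, yet the exact stack has rank at most 13 for every instance.

### B. Equal counts with different outcomes

Let $n=7$ and $m=4$, with $R$ known. The gain has 28 entries, $\beta(7)=22$, and $\beta(6)=20$. The banded pattern $|i-j|\le3$ has 22 unknowns and is generically identifiable. The block diagonal pattern with blocks of sizes six and one also has 22 unknowns. Its larger block contains 21 of them, so it has no full rank stack for any instance.

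### C. Dimensions in which total counts suffice

**Corollary 2.** The inequality $\dim\mathcal Q\le mn-\tau(m-1)$ implies $\nu(\mathcal Q)=0$ for every subspace $\mathcal Q$ if and only if
$$n\le m+2,\qquad n=5m-8,\qquad\text{or}\qquad n\ge5m-6.$$

*Proof.* Subspaces of codimension $s\ge k/2$ never give a positive term in (3). So the implication holds if $\beta(n-s)\ge\beta(n)$ for all $s<k/2$. If instead $\beta(n-s)<\beta(n)$ for such an $s$, a pattern with $\beta(n-s)+1$ unknowns on $n-s$ states violates it. Now
$$\beta(n-s)-\beta(n)=\tfrac12\,s\,(2k-2m+1-3s),$$
so only $s=\lfloor(k-1)/2\rfloor$ needs to be checked. The difference is nonnegative exactly when $k\le2$, or $k$ is odd and $k\ge4m-5$, or $k$ is even and $k\ge4m-8$. These are the listed cases. ∎

In particular, with one or two inputs, generic identifiability under Assumption 1 depends only on $\dim\mathcal Q$ and $\dim\mathcal R$. The first block obstruction occurs at $n=6$, $m=3$.

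## VII. Conclusion

For generic linear plants with fewer inputs than states and noise-free optimal data, the full rank hypothesis of the history stack observer reduces to explicit counts on the cost structure. The same analysis gives the dimension of the set of equivalent costs and the minimal number of stored samples.

Plants with their own fixed structure may lie in the exceptional set, where the counts remain necessary but need not suffice. Such plants, and the conditioning of minimal stacks under measurement noise, are topics for future work.
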